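# Tight Message-Size Bounds for Constant-Round Approximation of Total Domination with Unknown Maximum Degree

Claude

*Autonomous unpublished manuscript*

**Abstract:** Wang and Wang compute a fractional total dominating set within a factor $k(1+\Delta^{1/k})\Delta^{1/k}$ of the optimum in $O(k^2)$ synchronous rounds. Their vertices do not know the maximum degree $\Delta$, and they exchange numbers of $O(\log\Delta)$ bits. We determine how far these messages can be shortened. Fix $0<\varepsilon<1$ and consider constant-round algorithms with ratio $O(\Delta^\varepsilon)$ on general graphs, where a vertex initially knows neither $\Delta$ nor its neighbors' identifiers. For deterministic algorithms, the optimal message size is $\Theta(\log\log\log\Delta)$. With private randomness and the ratio taken in expectation, it is $\Theta(\log\log\log\log\Delta)$. In contrast, one-bit messages suffice when $\Delta$ is known.

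**Keywords:** distributed algorithm; total domination; lower bound; message size

**MSC:** 05C69; 68W15

## 1. Introduction

A *total dominating set* (TDS) of a graph $G=(V,E)$ is a set that contains a neighbor of every vertex. A *fractional TDS* is a vector $x\in[0,1]^V$ whose sum over every open neighborhood is at least 1. These notions model the placement of servers when every server also needs an adjacent backup.

Wang and Wang [1] describe two constant-round algorithms for the fractional problem. The one in their appendix is given $\Delta$ and can be implemented with one-bit messages. Their main algorithm is not given $\Delta$. It uses the maximum dynamic degree in the second neighborhood instead, so it has to transmit numbers. We ask how much of this communication is necessary.

Write $\log^{(j)}$ for the $j$-fold binary logarithm. Suppose that vertices initially know neither $\Delta$ nor their neighbors' identifiers, and that an algorithm uses $r$ rounds and messages of at most $b$ bits. For every fixed $0<\varepsilon<1$ we prove the following.

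- A deterministic algorithm with ratio $O(\Delta^{1-\varepsilon})$ needs $r(b+1)\ge\log^{(3)}\Delta-O(1)$ (Theorem 1). Twice the ratio of [1] is achievable in $O(k^2)$ rounds with $b=\log^{(3)}\Delta+\log k+O(1)$ (Theorem 3).
- An algorithm with private randomness and expected ratio $O(\Delta^{1-\varepsilon})$ needs $r^2(b+1)=\Omega(\log^{(4)}\Delta)$ (Theorem 2). Expected ratio $O(\Delta^\varepsilon)$ is achievable, even by an integral TDS, in constant time with $b=O(\log^{(4)}\Delta)$ (Theorem 4).

Taking all vertices gives ratio $\Delta$. Hence, in this model, constant time and constant message size do not allow any improvement of the trivial exponent. If $\Delta$ is known, they allow every positive exponent.

Section 2 reviews earlier work and Section 3 fixes the model. Section 4 proves the lower bounds, Section 5 gives the matching algorithms, and Section 6 concludes.

## 2. Related Work

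The algorithms of [1] adapt those of Kuhn and Wattenhofer [2] for ordinary domination, which use $O(\log\Delta)$-bit messages. Kuhn, Moscibroda and Wattenhofer [3] proved that $r$ rounds force a ratio of $\Delta^{\Omega(1/r)}/r$. Their bound allows unbounded messages and knowledge of $\Delta$, so it does not address our question. Bachrach et al. [4] proved bandwidth lower bounds for domination problems in terms of the number of vertices. Amiri, Siebertz and Wawrzyniak [5] approximate total domination on minor-free classes in constant time with $O(\log n)$-bit broadcasts.

Korman, Sereni and Viennot [6] removed global parameters from many local algorithms, and Balliu et al. [7] showed that knowledge of the network size can change round complexities. We know of no earlier lower bound on the message size needed for domination when $\Delta$ is unknown.

Our bounds have the same orders as the deterministic and randomized two-party costs of comparing numbers up to $\log\log\Delta$ (see [8]). Our proofs are not reductions from that problem. In a network, a vertex can also learn from statistics over many edges, and Theorem 2 must account for this.

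We borrow several tools. Theorem 1 uses symmetric port numberings [9] and edge crossing [10]. Theorem 2 uses the sequence form of a strategy [11], barycentric spanners [12] and inhomogeneous random graphs [13]. Algorithm 1 is a rounded variant of [1,2], and the sampling in Algorithm 3 is in the spirit of [2,14]. The main new ingredients are the hiding construction of Section 4.2 and the sieve of Section 5.2.

## 3. Preliminaries

Graphs are simple and have $n$ vertices, none isolated. We write $N(v)$ for the open neighborhood, $d_v=|N(v)|$, and $T^*$ for a minimum TDS. Thus $\mathrm{OPT}=|T^*|\ge n/\Delta$.

In each synchronous round, a vertex sends a bit string, possibly empty, through each of its numbered ports. In our algorithms a vertex initially knows only its degree. In the lower bounds it may also know $n$ and its own unique identifier from $\{1,\dots,n^2\}$. Guarantees must hold for all port numberings and identifiers. Local computation is unrestricted and all coins are private.

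Fix $\alpha\ge1$ and $0<\varepsilon<1$. For $r\ge1$, an algorithm is *$(r,b,U)$-good* if, on every graph with maximum degree $\Delta\le U$:

- it always stops within $r$ rounds and sends messages of at most $b$ bits;
- its output $x\in[0,1]^V$ is a fractional TDS with probability at least $1/2$;
- $\mathbb E\sum_v x_v\le\alpha\Delta^{1-\varepsilon}\,\mathrm{OPT}$.

Let $\Sigma$ be the set of strings of at most $b$ bits, so $|\Sigma|<2^{b+1}$. We extend the program of a good algorithm so that, for any degree and any incoming messages, it sends strings from $\Sigma$ for $r$ rounds and then outputs a number in $[0,1]$.

As in [1], a vertex is *white* until its covering constraint is satisfied. The *dynamic degree* $\tilde d_v$ is the number of white neighbors of $v$, and $\tau(w)=\max_{v\in N(w)}\tilde d_v$.

**Lemma 1.** *At any time, $\sum_{w\text{ white}}1/\tau(w)\le\mathrm{OPT}$.*

**Proof of Lemma 1.** Every white vertex has a neighbor in $T^*$. The white neighbors of any one vertex contribute at most 1 in total. □

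## 4. Lower Bounds for the TDS Problem

Hidden constants in this section may depend on $\alpha$ and $\varepsilon$, and $U$ is large.

### 4.1. Deterministic Algorithms

**Theorem 1.** *Every deterministic $(r,b,U)$-good algorithm satisfies $r(b+1)\ge\log^{(3)}U-O(1)$.*

**Proof of Theorem 1.** Put $d_1=\lceil\alpha\rceil+1$ and $d_{i+1}=d_i^{\lceil2/\varepsilon\rceil}$. Let $d_1,\dots,d_L$ be the terms not exceeding $U$. Then $L=\Omega(\log\log U)$, and $\alpha d_j^{-\varepsilon}<1/d_i$ whenever $j>i$.

In the *echo run* of a vertex, each port receives in each round the message that it has just sent. Color an identifier by recording, for each $i$, two things about its echo run with degree $d_i$: the word in $\Sigma^r$ sent through each port, and whether the output is at most $\alpha d_i^{-\varepsilon}$.

The number of colors is bounded independently of $n$. If $n$ is a large multiple of $2d_L$, some color therefore has $n$ identifiers. We use only these, and write $y(i,p)$ for their word at degree $d_i$ and port $p$. If the two ends of every edge of a component have the same word, then by induction on rounds all its vertices perform their echo runs.

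Number the ports of $K_{d_i,d_i}$ by a proper edge coloring, and take $n/(2d_i)$ disjoint copies. Here $\mathrm{OPT}=n/d_i$, so some output is at most $\alpha d_i^{-\varepsilon}$. The same bound then holds for all our identifiers.

Suppose $L>|\Sigma|^r$. Each word has at most one largest index at which it occurs. Hence there is an $i$ such that every word $y(i,p)$ equals some $y(j_p,p')$ with $j_p>i$.

Take a copy of $K_{d_i,d_i}$ and a vertex $v$ in it, with edge $vv_p$ at port $p$. For each $p$, take a separate copy of $K_{d_{j_p},d_{j_p}}$ and an edge $u_pu'_p$ of color $p'$ in it. Replace these two edges by $vu_p$ and $v_pu'_p$, keeping the ports. Pad the graph to $n$ vertices with disjoint edges.

The component of $v$ still performs echo runs. Every neighbor of $v$ outputs less than $1/d_i$, contradicting feasibility. Thus $L\le|\Sigma|^r<2^{r(b+1)}$. □

### 4.2. Randomized Algorithms

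We construct graphs in which almost every vertex is adjacent to a *hub* but cannot tell how large the hubs are. The hubs' messages are hidden by adjusting the proportions of the other neighbors. Those neighbors need hidden hubs too, which is the main difficulty.

Fix an $(r,b,U)$-good algorithm and a value of $n$. Put $R=r+1$ and append a silent round.

A *responder* is a randomized process at the far end of an edge, whose messages may depend on what it received in earlier rounds. Its *behavior* $P$ is a vector with one coordinate for each $0\le t\le R$ and each $(y,z)\in\Sigma^t\times\Sigma^t$. That coordinate is the probability that it sends $y$ when fed $z$. Thus $P\in[0,1]^K$, where $\log(K+1)\le(2R+1)(b+1)$, and the coordinate of length zero equals 1. Let $E_t$ be the span of the coordinates of length at most $t$. Let $\|\cdot\|_t$ be the Euclidean norm of the projection onto $E_t$.

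All measures below are nonnegative and finitely supported on behaviors. Write $|m|$ for the mass of $m$, and put $\Lambda(m)=\sum_Pm(P)P$.

An *$m$-vertex* runs the algorithm with a uniformly random identifier and port numbering. For each $P$, it is attached to an independent $\mathrm{Poisson}(m(P))$ number of independent responders with behavior $P$. If it is given one extra port, we denote the behavior it shows there by $F(m)$.

**Lemma 2.** *Let $m,m'$ be nonzero, $t<R$, and $\delta=\|\Lambda(m)-\Lambda(m')\|_t$. The states of an $m$-vertex and an $m'$-vertex after $t$ rounds are within total variation distance $2K\delta$. Moreover, $\|F(m)-F(m')\|_{t+1}\le2K^2\delta$.*

**Proof of Lemma 2.** An $m$-vertex sees $\mathrm{Poisson}(|m|)$ independent responders, each with behavior $\bar P=\Lambda(m)/|m|$. The two masses differ by at most $\delta$, so the two counts can be coupled to agree except with probability $\delta$. Also $|m|\,\|\bar P-\bar P'\|_t\le2\sqrt K\delta$.

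Replace the responders one at a time. The probability of a state with transcript $(y,z)$ on the affected port is $\bar P(y,z)$ times a factor that does not depend on that responder. For fixed $(y,z)$, these factors sum to at most 1. One replacement therefore costs at most $\frac12\sqrt K\|\bar P-\bar P'\|_t$ in total variation. The total distance is at most $\delta+K\delta$.

The same argument applies when an extra port is fed a fixed word. The state after round $t$ determines the messages up to round $t+1$, which gives the second claim. □

Set
$$C=\lceil8\alpha R^2/\varepsilon\rceil,\qquad H=6R,\qquad L_t=H^{(K+1)^{R-t}},\qquad D_i=2^{C^{L_0+i}}.$$
Then $D_{i+1}=D_i^C$ and $\log D_{L_0}=(\log D_0)^2$. The number $D_0$ is much larger than $K^4$, $4^R$ and $C$, and we use this without comment. An interval $J=[i,j]$ has integer ends and length $|J|=j-i$.

We will choose subspaces $W_t\subseteq E_t$, starting from $W_0=E_0$. They define the following classes. Let $\mathcal X_0(J)$ be the set of all behaviors. Let $\mathcal M_t(J)$ consist of the measures $m$ on $\mathcal X_t(J)$ whose mass and support size are at most $D_j$ and which satisfy
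$$\sum_Pm(P)\,|\langle\xi,P\rangle|\ge D_i\quad\text{for all }u\le t\text{ and all unit }\xi\in W_u.\tag{1}$$
Finally, let $\mathcal X_{t+1}(J)=F(\mathcal M_t(J))$.

The class $\mathcal X_t$ depends only on $W_0,\dots,W_{t-1}$. By induction, these classes grow with $J$ and shrink as $t$ increases.

**Lemma 3.** *We can choose $W_1,\dots,W_R$, an integer $\lambda\ge1$ and an interval $I\subseteq[0,L_0]$ of length $H\lambda$ so that, with $\theta=1/D_{\max I+1}$, the following hold for every $t\le R$.*

*(a) The projection onto $E_t$ of each member of $\mathcal X_t(I)$ is within distance $\theta$ of $W_t$.*

*(b) If $J=[i,j]\subseteq I$ has length $\lambda$ and $j<\max I$, then for every unit $\xi\in W_t$ some $P\in\mathcal X_t(J)$ has $|\langle\xi,P\rangle|\ge1/(2D_{j+1})$.*

**Proof of Lemma 3.** Both claims are trivial for $t=0$. Put $I_0=[0,L_0]$ and treat $t=1,\dots,R$ in order.

Define the *rank* of $J$ as the least dimension of a subspace of $E_t$ that is within distance $1/D_{\max J+1}$ of the projection of every member of $\mathcal X_t(J)$. Rank is monotone under inclusion and lies between 0 and $K$.

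Start from $I_{t-1}$. As long as some subinterval that is shorter by the factor $L_t$ has smaller rank, move to it. At most $K$ moves occur. Call the result $I_t$, and let $W_t$ attain its rank. Since $L_{t-1}=L_t^{K+1}$, all lengths involved are integral powers of $H$, and
$$|I_t|/L_t\ge|I_{t-1}|/L_{t-1}\ge1.$$
Take $I=I_R$ and $\lambda=|I|/H$. Then (a) holds.

In (b), $|J|\ge|I_t|/L_t$, so $J$ has rank $\dim W_t$. Some $P\in\mathcal X_t(J)$ therefore projects to a point farther than $1/D_{j+1}$ from $W_t\cap\xi^\perp$. By (a), $|\langle\xi,P\rangle|\ge1/D_{j+1}-\theta\ge1/(2D_{j+1})$. □

The next lemma shows that condition (1) lets a vertex hide additional neighbors.

**Lemma 4.** *Let $[i,j]\subseteq I$ and $m\in\mathcal M_t([i,j])$. Let $\nu$ be a measure on $\mathcal X_t(I)$ with $|\nu|\le D_i/K$. There is a measure $m'\le2m$ with*
$$\|\Lambda(m'+\nu)-\Lambda(m)\|_t\le2D_j\theta.$$

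**Proof of Lemma 4.** Project all sums $\sum_Pc_PP$ with $|c_P|\le m(P)$ onto $W_t$. By (1), the support function of the resulting compact convex set is at least $D_i$ on unit vectors. The set thus contains the ball of radius $D_i$ in $W_t$, and hence the projection of $\Lambda(\nu)$.

Choose the $c_P$ accordingly and put $m'(P)=m(P)-c_P$. The difference in the statement has no component in $W_t$. By Lemma 3(a), its remaining component has norm at most $(|m|+|\nu|)\theta$. □

**Lemma 5.** *If $t\le R$ and $J\subseteq I$ has length at least $t(\lambda+3)$, then $\mathcal M_t(J)\ne\emptyset$.*

**Proof of Lemma 5.** We use induction on $t$. For $t=0$, one atom of mass $D_{\min J}$ suffices.

Let $t\ge1$. Write $J=[i_0,j+2]$, and put $i=j-\lambda$ and $J'=[i_0,j+1]$. By induction there is $\mu\in\mathcal M_{t-1}([i_0,i-1])$.

We claim that for every $u\le t$ and $P\in\mathcal X_u([i,j])$ there is $P^*\in\mathcal X_t(J')$ with
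$$\|P^*-P\|_u\le D_j^{2u}\theta.\tag{2}$$
For $u=0$, take $P^*=F(\mu)$. For $u\ge1$, write $P=F(m)$ with $m\in\mathcal M_{u-1}([i,j])$. Lemma 4 with $\nu=\mu$ gives $m'\le2m$. Move each atom $Q$ of $m'$ to the behavior $Q^*$ given by the claim for $u-1$. Then add $\mu$, and call the result $m^*$.

The measure $m^*$ is supported on $\mathcal X_{t-1}(J')$, and its mass and support size are at most $3D_j$. It inherits (1) from $\mu$. Hence $P^*=F(m^*)\in\mathcal X_t(J')$. By Lemma 2,
$$\|P^*-P\|_u\le2K^2\bigl(2D_j\theta+2D_j\cdot D_j^{2u-2}\theta\bigr)\le D_j^{2u}\theta.$$
This proves (2).

Since $\theta\le1/D_{j+3}$, the error in (2) is at most $1/(4D_{j+1})$. By Lemma 3(b), for every $u\le t$ and unit $\xi\in W_u$, some $P^*\in\mathcal X_t(J')$ has $|\langle\xi,P^*\rangle|\ge1/(4D_{j+1})$.

Choose members of $\mathcal X_t(J')$ that form a basis of its span and whose determinant is at least half the supremum in absolute value. By Cramer's rule, every member has coefficients of absolute value at most 2 in this basis. Give each basis member mass $D_{j+2}/K$. The left side of (1) is then at least $D_{j+2}/(8KD_{j+1})\ge D_{i_0}$. This measure belongs to $\mathcal M_t(J)$. □

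**Theorem 2.** *Every $(r,b,U)$-good algorithm with private randomness satisfies $r^2(b+1)=\Omega(\log^{(4)}U)$.*

**Proof of Theorem 2.** Since $\log^{(4)}(3D_{L_0})=O(r^2(b+1))$, it suffices to derive a contradiction from $U\ge3D_{L_0}$. Write $I=[i,j+2]$, and put
$$J=[i,j],\qquad D=D_j,\qquad w_1=D_{j+1},\qquad w_2=D_{j+2},\qquad\beta=\sqrt{D_0}.$$
We build a random graph $G(w)$ for each $w\in\{w_1,w_2\}$.

*Types.* By Lemma 5, $\mathcal M_R(J)$ has a member. Let $B_R$ be its support. For $t=R,\dots,1$, write each $a\in B_t$ as $F(m_a)$ with $m_a\in\mathcal M_{t-1}(J)$, and let $B_{t-1}$ be the union of the supports of these measures. Then $|B_t|\le D^{R+1}$. Regard the $B_t$ as disjoint sets of *types*, and write $P_a$ for the behavior that type $a$ stands for. None of this depends on $w$.

Add a hub type $h_t$ for each $0\le t\le R$. Let $m_{h_t}$ be uniform on $B_t$ with mass $w$, and let $P_{h_t}=F(m_{h_t})$. As $w/|B_t|\ge D$, this measure dominates a member of $\mathcal M_t(J)$. Hence $P_{h_t}\in\mathcal X_{t+1}(I)$. We say that $h_t$ and the types in $B_t$ have *level* $t$.

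Give each type in $B_t$ the weight $p_t=(2D^{R+2})^{R-t}$, and give $h_t$ the weight $\beta|B_t|p_t/w$. The non-hub weights sum to at most $D^{R^2+3R+2}\le w_1$. Normalizing gives a distribution $\pi$ with
$$\pi(B_R)\ge\frac1{2w_1},\qquad\pi(h_R)=\frac{\beta\,\pi(B_R)}w,\qquad\pi(\text{hubs})\le\frac\beta w.\tag{3}$$

*Rates.* We define the mean number $\kappa(a,a')$ of type-$a'$ neighbors of a type-$a$ vertex, subject to $\pi(a)\kappa(a,a')=\pi(a')\kappa(a',a)$. For $a\in B_t$, put $\kappa(a,h_t)=\beta$, so that $\kappa(h_t,\cdot)=m_{h_t}$.

The other nonzero rates join consecutive sets $B_t$, and we choose them from the top down. When we reach $a\in B_t$, its rates to $B_{t+1}$ are already determined. Every downward rate will be at most $2D$, so these upward rates sum to at most $2D|B_{t+1}|p_{t+1}/p_t\le1$.

For $t\ge1$, the rates from $a$ to $B_{t+1}$ and $h_t$ thus define a measure $\nu$ on $\mathcal X_{t-1}(I)$ of mass at most $\beta+1$. Apply Lemma 4 to $m_a$ and $\nu$, and use the resulting $m'\le2m_a$ as the rates from $a$ to $B_{t-1}$.

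Every type now has total rate between $\beta$ and $w$. Every type $a$ of level $t\ge1$ satisfies
$$\Bigl\|\sum_{a'}\kappa(a,a')P_{a'}-\Lambda(m_a)\Bigr\|_{t-1}\le2D\theta.\tag{4}$$

*The hubs are hidden.* Consider the branching process in which a type-$a$ vertex has independent $\mathrm{Poisson}(\kappa(a,a'))$ numbers of children of the types $a'$. Identifiers and ports are random. Let $Q_a$ be the behavior that a type-$a$ subtree shows to its parent. It is $F$ applied to the measure with mass $\kappa(a,a')$ at each $Q_{a'}$.

We claim that $\|Q_a-P_a\|_t\le w^{2t}\theta$ whenever $a$ has level at least $t$. This is trivial for $t=0$. Adjacent levels differ by at most one, so (4) and Lemma 2 bound the error at $t+1$ by
$$2K^2(w^{2t+1}+2D)\theta\le w^{2t+2}\theta.$$

For $a\in B_R$, let $x_a$ be the expected output of an $m_a$-vertex. This number does not depend on $w$. By the claim for $t=r$, (4) and Lemma 2, a type-$a$ root has expected output within $w^{2R}\theta\le w^{-4}$ of $x_a$.

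*Finite graphs.* Give $n$ vertices independent types from $\pi$. Join each pair of types $a,a'$ independently with probability $\kappa(a,a')/(n\pi(a'))$. Delete all edges at vertices of degree above $2w$. Then join the isolated vertices in a path; if there is just one, attach it to a random other vertex. Assign ports and distinct identifiers uniformly at random. This is $G(w)$, and its maximum degree is at most $3w\le U$.

Before these repairs, breadth-first exploration and Poisson approximation couple the radius-$R$ ball of a vertex with the branching process, with error $o(1)$ as $n\to\infty$. Although the construction depends on $n$, the error is uniform: the number of types, the rates and the numbers $1/\pi(a)$ are bounded independently of $n$.

The repairs affect the ball with probability at most $e^{-\beta}+2w^Re^{-w/3}+o(1)\le w^{-4}$. For large $n$, a vertex of type $a\in B_R$ in $G(w)$ therefore has expected output within $w^{-3}$ of $x_a$. Let $\bar x$ be the mean of $x_a$ over $B_R$.

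*The contradiction.* In $G(w_1)$, every $h_R$-vertex untouched by the repairs must be covered by $B_R$-vertices, each of which has at most $3w_1$ neighbors. The number of $h_R$-vertices is concentrated around $\pi(h_R)n$, and the output is feasible with probability at least $1/2$. Thus
$$\pi(B_R)(\bar x+w_1^{-3})\ge\frac{\pi(h_R)}{12w_1}.$$
By (3), $\bar x\ge2w_1^{-2}$.

Consequently, the expected output weight in $G(w_2)$ is at least $n/(2w_1^3)$. On the other hand, the hubs, together with one neighbor of each vertex not adjacent to a hub, form a TDS of expected size at most $3\beta n/w_2$. The approximation guarantee gives
$$w_2^\varepsilon\le18\alpha\beta w_1^3\le w_1^5.$$
This contradicts $w_2^\varepsilon=w_1^{C\varepsilon}\ge w_1^8$. □

## 5. Matching Algorithms for the TDS Problem

### 5.1. A Deterministic Algorithm

We round transmitted numbers to the grid $\{1\}\cup\{2^{(1+1/k)^i}:i\ge0\}$. For an integer $1\le y\le\Delta$, let $y^-\le y\le y^+$ be the nearest grid points. Then $y\le\Delta^{1/k}y^-$ and $y^+\le\Delta^2$.

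**Algorithm 1.** Each vertex sets $x_v=0$, computes $f_v=\max_{w\in N(v)}d_w^+$, and announces $f_v$. For $h=k-1,\dots,0$, run the following phase.

1. Each $v$ with $\tilde d_v\ge1$ announces $\tilde d_v^-$. Each white vertex replies with the largest value it heard. Let $\mu_v$ be the largest reply received by $v$.
2. For $j=0,\dots,k$, call $v$ *active* if currently $\tilde d_v\ge1$ and $\tilde d_v\ge\mu_v^{h/(h+1)}$. An active vertex sets $x_v=\max\{x_v,f_v^{j/k-1}\}$ and announces that it is active. Each vertex then announces whether it is white.

**Theorem 3.** *For every integer $k\ge1$, Algorithm 1 with parameter $2k$ computes a fractional TDS of weight at most $2k(1+\Delta^{1/k})\Delta^{1/k}\,\mathrm{OPT}$. It takes $O(k^2)$ rounds, and for $\Delta\ge4$ its messages have $\log^{(3)}\Delta+\log k+O(1)$ bits.*

**Proof of Theorem 3.** We analyze parameter $k$ and then substitute $2k$. Every message is a bit or a grid index, which gives the size bound.

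Suppose phase $h$ starts with all dynamic degrees at most $\Delta^{(h+1)/k}$, as the first phase does. A vertex active at $j=k$ gets value 1 and ends with dynamic degree 0. All other vertices end with dynamic degree below $\Delta^{h/k}$. The assumption thus passes to the next phase, and no vertex is white after phase 0.

Spread each increase of $x_v$ equally over the white neighbors of $v$. Take $\tau$ at the start of the phase. If $v$ is active and $w\in N(v)$ is white, then
$$\tau(w)\le\Delta^{1/k}\mu_v\le\Delta^{1/k}\mu_v^{1/(h+1)}\tilde d_v\le\Delta^{2/k}\tilde d_v.$$

Consider the last step $j$ of the phase that starts with $w$ white. Earlier increases in $N(w)$ total less than 1. If $j=0$, the increases in this step total at most 1, because $f_v\ge d_w$. If $j>0$, every active neighbor was also active in step $j-1$, so they total at most $\Delta^{2/k}$.

Hence $w$ is charged at most $(1+\Delta^{2/k})\Delta^{2/k}/\tau(w)$ in the phase. Apply Lemma 1 and sum over the $k$ phases. □

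If $\Delta$ is known, the same proof works with $f_v=\Delta$ and $\mu_v=\Delta^{(h+1)/k}$. Every message is then one bit. This is essentially the appendix algorithm of [1].

### 5.2. A Randomized Algorithm

A sieve first removes most low-degree vertices from the candidates for the solution. The remaining degrees can then be compared with the help of constant-size residues.

Fix a power of two $c\ge4$ and put $\sigma=2^{-c}$. Constants in exponents written $O(\sigma)$ are absolute. We may assume that $\Delta$ is large in terms of $c$, since every TDS has ratio at most $\Delta$.

The *scale* of $y\ge1$ is $s(y)=\log\log(4y)$. Put $s_v=s(d_v)$ and $S=s(\Delta)$. In the analysis, $v$ is *big* if $s_v\ge S-c$ and *small* if $s_v\le S-8c$. A non-big vertex has degree at most $\Delta^\sigma$.

The *class* of $z\in[1,S]$ is $e=\lceil\log z\rceil$, and the class of a vertex is that of its scale. A *token for $z$* is a random variable in $\{0,2^e\}$ with mean $z$. It fits into $O(\log\log S)=O(\log^{(4)}\Delta)$ bits. Tokens are drawn afresh for every edge and are selected for forwarding without regard to their values.

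An assertion holds *w.h.p.* if the probability that its hypotheses hold but its conclusion fails is $\Delta^{-\omega(1)}$. We may take union bounds over balls of constant radius. The expected number of vertices with a failure in such a ball is at most $n/\Delta\le\mathrm{OPT}$.

We use three consequences of the Chernoff–Hoeffding bounds, each valid w.h.p.:

- The average of at least $\log^2\Delta$ independent tokens is within $\sigma$ of its mean.
- A sum of independent indicators with mean at least $\log^2\Delta$ is within a factor 2 of its mean.
- Such a sum with mean at most 1 is at most $\log\Delta$.

Put $T_v=2^{10s_v}$. A *channel* is a pair $(W,\rho)$, where the *width* $W\ge2c$ is a power of two and $\rho\in\mathbb Z_{50}$.

The sieve works as follows. A small vertex looks for evidence of much larger vertices by testing scales modulo $50W$. If it is misled by much smaller vertices with the same residue, it uses those as relays. Their degrees are so low that rare signals passed through them can favor the largest scale.

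**Algorithm 2 (sieve).** Retired vertices continue to communicate.

1. A vertex is *mute*, and retires, if some neighbor's class exceeds its own by at least 2. Each $v$ becomes a *helper* with probability $d_v^{-\sigma/2}$. A vertex $u$ with fewer than $\sqrt{d_u}/4$ helper neighbors retires.
2. Each helper $v$ picks a uniformly random channel with $W\le\max\{2c,2^e\}$, where $e$ is the largest class of a neighbor. If some neighbor $x$ has $\lfloor s_x/W\rfloor\equiv\rho$, then $v$ chooses one as its *relay*. It obtains a token for $s_x$ and reports the channel and token to all its neighbors.
3. A channel is *busy* for $u$ if at least $d_u^{1/3}$ neighbors report on it and $(\rho-\lfloor s_u/W\rfloor)\bmod50\in\{2,\dots,8\}$. Each unretired $u$ *adopts* a widest busy channel, if one exists. It retires if the average token on that channel is at least $s_u+c+1$.
4. Each reporting helper $v$ whose channel was adopted by a neighbor chooses such a neighbor $u(v)$ and applies to its relay. Each relay $x$ with applicants accepts a uniformly random one, $v(x)$, and *holds* its channel. With $v=v(x)$ and $u=u(v)$, it raises a flag with probability $1/(d_xd_v2^{2^{s_u-W}})$. This uses fresh coins of $u$, $v$ and $x$.
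5. A non-mute vertex $y$ is a *$W$-speaker* if at least $T_y$ neighbors holding width $W$ raise flags. For each neighbor $x$ holding a channel $(W,\rho)$, such a speaker finds the largest $t=jW\le s_y$ with $j\in\mathbb Z$ and $j\equiv\rho-30\pmod{50}$. With $Q=2^{2^t}$, it sends $x$ a token for $s_y$ with probability $Q^{s_y-t-50W}$.
6. If $x$ receives tokens, then with probability $1/d_x$ it passes one to $v(x)$, which reports it to all its neighbors. A vertex $u$ retires if at least $T_u$ such tokens arrive on its adopted channel and their average is at least $s_u+c+1$.

This takes constantly many rounds with $O(\log^{(4)}\Delta)$-bit messages. We need two observations.

First, a non-mute vertex $v$ with a big neighbor has $s_v\ge S/5$. Hence $T_v\ge\log^2\Delta$ and $d_v=(\log\Delta)^{\omega(1)}$.

Second, a small vertex has at most $2\Delta^{\sigma^8-\sigma^2/2}\le1$ big helper neighbors in expectation. W.h.p. it has at most $\log\Delta$ of them.

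**Lemma 6.** *Let $u$ be small and unretired after Step 1. Suppose that $u$ and each of its non-big neighbors have a big neighbor. W.h.p., $u$ adopts a channel whose width satisfies $S-s_u<8W$.*

**Proof of Lemma 6.** Let $W$ be the power of two with $4W\le S-s_u<8W$. Then $W\ge2c$, and every big $x$ satisfies $3\le\lfloor s_x/W\rfloor-\lfloor s_u/W\rfloor\le8$.

W.h.p., $u$ has at least $\sqrt{d_u}/4-\log\Delta$ non-big helper neighbors. Independently, with probability $\Omega(1/\log S)$, each picks width $W$ and the residue of one of its big neighbors. Thus some channel of width $W$ is busy w.h.p. The adopted channel is at least as wide. □

**Lemma 7.** *Each big vertex is unretired w.h.p. The expected number of unretired small vertices is at most $\Delta^{O(\sigma)}\mathrm{OPT}$.*

**Proof of Lemma 7.** A big vertex $u$ is not mute and has at least $\sqrt{d_u}/2$ helper neighbors in expectation. Every token has mean at most $S\le s_u+c$. This proves the first claim.

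For each vertex $x$, fix $g(x)\in N(x)\cap T^*$. Call $x$ *eligible* if it holds a channel and neither $x$ nor $v(x)$ is big. Call $x$ *exceptional* in either of two cases:

- $g(x)$ is not big;
- $x$ is eligible, and fewer than $\Delta^{4\sigma}$ eligible vertices have the same width and the same vertex $g(x)$.

These notions are determined before the flags are drawn. There are $O(\log S)$ widths, so at most $\Delta^{5\sigma}\mathrm{OPT}$ vertices are exceptional.

Call a small vertex *clean* if no path of at most seven edges, consisting of non-big vertices, joins it to an exceptional vertex. At most $\Delta^{O(\sigma)}\mathrm{OPT}$ small vertices are not clean. It remains to show that a clean $u$ that survives Step 3 retires in Step 6 w.h.p.

*There are many low relays.* By Lemma 6, $u$ adopts a channel $(W,\rho)$ with $S-s_u<8W$. Let $h\ge d_u^{1/3}$ be the number of its neighbors reporting on this channel. Choose $j_0\equiv\rho$ with $2\le j_0-\lfloor s_u/W\rfloor\le8$. Put $t=(j_0-30)W$ and $Q=2^{2^t}$. Then
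$$t+22W\le s_u<t+29W,\qquad\text{and hence}\qquad hQ^{-50W-1}\ge d_u^{1/4}.\tag{5}$$

A relay $x$ on this channel is either *high*, with $s_x\ge j_0W>s_u+2c$, or *low*, with $s_x<t-19W$. A low relay has $d_x\le Q^{1/8}$.

Since $u$ survived Step 3, w.h.p. at least $h/S$ of the $h$ helpers have low relays. In particular $t>19W$. By (5), $t\ge s_u/3\ge S/15$, so $Q=(\log\Delta)^{\omega(1)}$.

Among the $h$ helpers, let $A$ be the set of non-big ones with low relays. W.h.p., $|A|\ge h/(2S)$. Each is accepted with probability at least $Q^{-1/8}$, and different relays choose independently. Therefore $X=\{x:v(x)\in A\}$ has size at least $hQ^{-1/4}$ w.h.p.

*Only vertices of large scale speak to $X$.* Let $x\in X$. It is eligible and not exceptional. Every eligible vertex raises its flag with probability at least $\Delta^{-3\sigma}$. Thus the big vertex $g(x)$ is a $W$-speaker w.h.p.

Now let $y\in N(x)$ be non-mute with $s_y\le S-10W$. Since $u$ is clean, $y$ has a big neighbor, so $T_y\ge\log^2\Delta$. Consider any $x'\in N(y)$ holding width $W$.

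If $x'$ or $v(x')$ is big, the flag probability of $x'$ is at most $1/d_y$. Otherwise put $u'=u(v(x'))$. Then $s_{u'}>S-8W$ w.h.p. This is immediate if $u'$ is not small, and follows from cleanness of $u$ and Lemma 6 if it is. Again the flag probability is at most $1/d_y$.

So $y$ is not a $W$-speaker w.h.p. All $W$-speakers adjacent to $X$ therefore have scales in $(S-10W,S]\subseteq[t,t+50W)$. For this channel, they all compute the same $t$ in Step 5.

*The largest scales dominate.* Put $p=Q^{S-c-t-50W}\ge Q^{-50W}$. Call a token *good* if it is for a scale of at least $S-c-1$, and *bad* otherwise.

Each $x\in X$ receives a good token with probability at least $p$. Independently, it receives a bad one with probability at most $d_xp/Q$. It therefore passes on a good token with probability at least $pQ^{-1/8}/2$, and a bad one with probability at most $p/Q$.

All other tokens on this channel reach $u$ through a big helper or a high relay. A high relay passes a token with probability at most $1/d_u$. Hence there are at most $2\log\Delta$ such tokens w.h.p.

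By (5), $hp/Q\ge d_u^{1/4}$. So, w.h.p., $u$ receives at least $hpQ^{-1/2}\ge T_u$ good tokens and at most $3hp/Q$ bad ones. The bad fraction is $o(1/S)$. The average is thus at least $S-c-2>s_u+c+1$ w.h.p., and $u$ retires. □

We now select the solution. Put $z_v=s(\tilde d_v)$ when $\tilde d_v\ge1$, and let $M=9c/\sigma+1$. A vertex *participates* while it is unretired, $\tilde d_v\ge1$ and $z_v\ge s_v-c$. Its *residue* is $\lfloor z_v/\sigma\rfloor\bmod M$.

**Algorithm 3.** Run the sieve, followed by $c/\sigma$ phases. Each phase repeats the following for $j=0,\dots,2^{9c}$.

1. For each residue present among its participating neighbors, a white vertex chooses one such neighbor $v$. It obtains a token for $z_v$ and reports it, with the residue, to all its neighbors.
2. A participant $u$ is *blocked* for the rest of the phase if, for some residue, it receives at least $\tilde d_u/(2M)$ tokens and their average exceeds $z_u+2\sigma$.
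3. Each unblocked participant joins the solution with probability $p_u=(4d_u)^{j\sigma-2^{8c}}$. Colors and dynamic degrees are updated.

Finally, each vertex that is still white adds one of its neighbors to the solution.

**Theorem 4.** *For every fixed $\varepsilon>0$ and a suitable constant $c$, Algorithm 3 always outputs a TDS, and its expected size is $O(\Delta^\varepsilon)\,\mathrm{OPT}$. It uses private randomness, constantly many rounds and $O(\log^{(4)}\Delta)$-bit messages.*

**Proof of Theorem 4.** Only the expected size needs proof. By Lemma 7, a non-participant has dynamic degree at most $\Delta^\sigma$ w.h.p. A non-small participant has $z_v\in(S-9c,S]$. Within this range, its residue determines $\lfloor z_v/\sigma\rfloor$.

*The final additions.* We show by induction that, after $i$ phases, a given participant has $z_u\le S-i\sigma$ w.h.p. Suppose $u$ participates with $z_u>S-(i+1)\sigma$ after phase $i+1$. By induction, all tokens it received in that phase had means below $z_u+\sigma$ w.h.p. So it was not blocked w.h.p. It then joined with probability 1 in the last step, leaving it no white neighbor, a contradiction.

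Each vertex thus ends with dynamic degree at most $\Delta^\sigma$ w.h.p. Summing over $T^*$ shows that the expected number of final additions is $O(\Delta^\sigma)\mathrm{OPT}$.

*The sampled vertices.* Lemma 7 accounts for the small vertices that join. Let $Z$ be the set of neighbors of unretired small vertices, so $\mathbb E|Z|\le\Delta^{O(\sigma)}\mathrm{OPT}$. Fix a step, and give each white $w$ the price $q_w=1/\tau(w)+\mathbf 1_{w\in Z}$. We claim that an unblocked non-small participant $u$ satisfies, w.h.p.,
$$\sum_{w\in N(u),\ w\text{ white}}q_w\ge\Delta^{-O(\sigma)}.\tag{6}$$

This is clear if $u$ has a white neighbor in $Z$. Otherwise, all its tokens come from non-small participants. Suppose half of its white neighbors were adjacent to participants $v$ with $z_v>z_u+4\sigma$. Some residue would then carry at least $\tilde d_u/(2M)$ tokens, all with means above $z_u+3\sigma$, and $u$ would be blocked w.h.p. So at least half of its white neighbors satisfy
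$$\tau(w)\le\max\{\Delta^\sigma,(4\tilde d_u)^{2^{4\sigma}}\}\le\Delta^{O(\sigma)}\tilde d_u.$$
This proves (6).

Let $\ell_w$ be the sum of $p_u$ over the unblocked non-small participants adjacent to $w$. For $j=0$, each such $p_u$ is at most $1/\Delta$, so $\ell_w\le1$. For $j>0$, if $\ell_w>(4\Delta)^\sigma\log^2\Delta$, then the sum in the preceding step exceeded $\log^2\Delta$, and $w$ was covered w.h.p. Thus a white $w$ has $\ell_w\le\Delta^{2\sigma}$ w.h.p.

Multiply (6) by $p_u$ and sum over the unblocked non-small participants with no nearby failure. Lemma 1 gives
$$\sum_up_u\le\Delta^{O(\sigma)}\sum_{w\text{ white}}q_w\le\Delta^{O(\sigma)}(\mathrm{OPT}+|Z|).$$
Vertices with a nearby failure add at most $\mathrm{OPT}$ in expectation. There are constantly many steps, so the expected ratio is $\Delta^{O(\sigma)}$. Choose $c$ large enough that the exponent is at most $\varepsilon$. □

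## 6. Conclusions

In the model of Section 3, the message size needed for a constant-round $O(\Delta^\varepsilon)$-approximation, with $0<\varepsilon<1$ fixed, is $\Theta(\log^{(3)}\Delta)$ deterministically and $\Theta(\log^{(4)}\Delta)$ with private randomness. The constants depend on $\varepsilon$ and on the number of rounds. The numerical messages of [1] can thus be shortened greatly, but not to constant size.

Both randomized bounds also hold for ordinary integral dominating sets. Indeed, a TDS is a dominating set, and a dominating set becomes a TDS of at most twice the size in one round of one-bit messages.

We have not determined the optimal dependence on $r$ in Theorem 2. Our lower bounds also do not cover shared randomness or initial knowledge of the neighbors' identifiers.

## References

1. Wang, L.; Wang, W. An approximation algorithm for a variant of dominating set problem. *Axioms* **2023**, *12*, 506.
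2. Kuhn, F.; Wattenhofer, R. Constant-time distributed dominating set approximation. *Distrib. Comput.* **2005**, *17*, 303–310.
3. Kuhn, F.; Moscibroda, T.; Wattenhofer, R. Local computation: Lower and upper bounds. *J. ACM* **2016**, *63*, 17.
4. Bachrach, N.; Censor-Hillel, K.; Dory, M.; Efron, Y.; Leitersdorf, D.; Paz, A. Hardness of distributed optimization. *arXiv* **2019**, arXiv:1905.10284.
5. Amiri, S.; Siebertz, S.; Wawrzyniak, W. Paying for fractional error: Tight constant-round approximation of covering problems with short broadcasts. *arXiv* **2026**, arXiv:2611.02057.
6. Korman, A.; Sereni, J.-S.; Viennot, L. Toward more localized local algorithms: Removing assumptions concerning global knowledge. *Distrib. Comput.* **2013**, *26*, 289–308.
7. Balliu, A.; Brandt, S.; Kuhn, F.; Olivetti, D.; Picavet, T.; Schmid, G. The distributed complexity landscape on trees depends on the knowledge about the network size. *arXiv* **2026**, arXiv:2605.12787.
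8. Viola, E. The communication complexity of addition. *Combinatorica* **2015**, *35*, 703–747.
9. Angluin, D. Local and global properties in networks of processors. In Proceedings of STOC, 1980; pp. 82–93.
10. Awerbuch, B.; Goldreich, O.; Peleg, D.; Vainish, R. A trade-off between information and communication in broadcast protocols. *J. ACM* **1990**, *37*, 238–256.
11. von Stengel, B. Efficient computation of behavior strategies. *Games Econ. Behav.* **1996**, *14*, 220–246.
12. Awerbuch, B.; Kleinberg, R. Online linear optimization and adaptive routing. *J. Comput. Syst. Sci.* **2008**, *74*, 97–114.
13. Bollobás, B.; Janson, S.; Riordan, O. The phase transition in inhomogeneous random graphs. *Random Struct. Algorithms* **2007**, *31*, 3–122.
14. Jia, L.; Rajaraman, R.; Suel, T. An efficient distributed algorithm for constructing small dominating sets. *Distrib. Comput.* **2002**, *15*, 193–205.
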